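# Dynamic Kernel Graph Sparsifiers by Random Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel graph of $n$ points in $\mathbb R^d$ joins every two points by an edge whose weight is a function of their distance. Cao et al. state that, for every multiplicatively Lipschitz kernel, a spectral sparsifier of this graph can be maintained with $n^{o(1)}$ time and $n^{o(1)}$ edge changes per point move. We give a short proof of their theorem, with one necessary correction.

The bound on edge changes is false as stated: for the kernel $\|x-y\|_2^2$ on the line, one move can force $\Omega(n)$ changes in any sparsifier. The correct bound is $\kappa\, n^{o(1)}$, where $\kappa$ measures how much the kernel can grow with distance. Non-increasing kernels have $\kappa=1$, and every kernel needs $\Omega(\min\{\kappa,n\})$ changes once $\kappa\ge10$. If edges are read on demand, our update time is $n^{o(1)}$ for all Lipschitz kernels.

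## 1 Introduction

Kernel graphs underlie spectral clustering, semi-supervised learning and particle simulation. They are dense, so one usually computes with a spectral sparsifier instead. Alman, Chu, Schild and Song [ACSS20] construct one in almost linear time when the kernel is multiplicatively Lipschitz. In many applications the points move. A single move alters $n-1$ weights, which is too many to pass to a dynamic sparsifier for general graphs [ADK+16].

Cao, Deng, Jin, Li, Song, Sun and Weinstein [CDJ+22] address this by making each stage of [ACSS20] dynamic. They maintain a compressed quadtree and a well separated pair decomposition, repair a uniform edge sample in every pair, and apply a reduction from batch-dynamic to fully dynamic algorithms. This suggests a question.

> *Is there a sparsifier, determined by the current points and a fixed random seed, that changes so little under a move that no sample ever needs repair?*

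We construct one. Each point receives a random bit string. A biclique is split according to successive bits until its pieces are small, and all edges inside the pieces are kept. The analysis uses three standard tail bounds and optional stopping. It needs no compressed quadtree, leverage scores, resampling or batch reduction.

### 1.1 Model

**Definition 1.1 (Lipschitz kernel).** Let $C>1$ and $L\ge1$. A kernel $\mathsf K(x,y)=f(\|x-y\|_2)$ with $f>0$ is *$(C,L)$-Lipschitz* if
$$\lambda^{-L}\le f(\lambda r)/f(r)\le\lambda^{L}\qquad\text{for all } r>0,\ \lambda\in[1,C].$$

By iteration, the inequality then holds for all $\lambda\ge1$. Writing the kernel as a function of squared distance, as in [CDJ+22], changes $L$ by a factor of two.

**Definition 1.2 (Dynamic sparsifier).** For distinct points $x_1,\dots,x_n\in\mathbb R^d$, let $G$ be the complete graph on $[n]$ with weights $w_{ij}=\mathsf K(x_i,x_j)$. The operation $\text{Update}(i,z)$ sets $x_i\gets z$. The update sequence is oblivious, that is, fixed in advance. At all times the ratio of the largest to the smallest distance is at most a given $\alpha\ge2$. The task is to maintain an *$\epsilon$-spectral sparsifier*, meaning a graph $H$ on $[n]$ with
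$$(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G.$$
An *edge change* inserts, deletes or reweights one edge of $H$.

**Definition 1.3 (Growth).** Let $I$ be an interval known to contain all distances that occur; $I=(0,\infty)$ is allowed. The *growth* of the kernel is
$$\kappa:=\sup\{f(r')/f(r)\ :\ r,r'\in I,\ r\le r'\le\alpha r\}.$$

Thus $1\le\kappa\le\alpha^L$, and $\kappa=1$ if $f$ is non-increasing.

We use a real RAM with floor and logarithm. As in the bounds of [CDJ+22], one kernel evaluation counts as one step. We evaluate the kernel only for edges that we output.

## 2 Our Results

In the informal statements, $L$ is fixed and $d$, $1/\epsilon$ and $\log\alpha$ are $n^{o(1)}$.

**Theorem 2.1 (Informal version of Theorem C.1).** For every $(C,L)$-Lipschitz kernel there is a data structure with initialization time $n^{1+o(1)}$ and worst-case update time $n^{o(1)}$. It represents a graph $H$ with $n^{1+o(1)}$ edges, whose adjacency lists can be read on demand. At each time, $H$ is an $\epsilon$-spectral sparsifier with probability $1-1/\mathrm{poly}(n)$. An update causes at most $\kappa\, n^{o(1)}$ edge changes, and they can be listed in that time.

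The factor $\kappa$ cannot be removed.

**Theorem 2.2 (Informal version of Theorem D.1).** For $\mathsf K(x,y)=\|x-y\|_2^2$ and $d=1$, one update can force $\Omega(n)$ edge changes in any sparsifier. For every kernel with $\kappa\ge10$, some update sequence forces $\Omega(\min\{\kappa,n\})$ changes per update on average.

The main theorem of [CDJ+22] (their Theorem 2.1, formally Theorem E.3) bounds the edge changes without a factor $\kappa$, and their kernel class expressly includes polynomials of the distance. So that statement cannot be proved as printed. We prove all of it when $\kappa=n^{o(1)}$, and by Theorem 2.2 these are exactly the kernels for which it holds in every dimension. For the remaining kernels we still obtain its size, initialization time and update time, with edges read on demand. We do not treat the further results of [CDJ+22] on adaptive adversaries and sketches.

**Roadmap.** Section 3 outlines the argument and Section 4 concludes. Complete proofs are in the Appendix.

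## 3 Technical Overview

### 3.1 Notations

Logarithms are base two. The Laplacian $L_F$ of a weighted graph $F$ is given by $u^\top L_Fu=\sum_{ij\in F}w_F(ij)(u_i-u_j)^2$. Parallel edges are allowed and their weights add. We write $G[S]$ for the subgraph induced by $S$, and $G[A,B]$ for the biclique between disjoint sets $A$ and $B$. The length of a bit string $\tau$ is $|\tau|$. The prefixes of a string include the empty string and the string itself.

### 3.2 Random Splitting

**Bicliques from a fixed grid.** Following [ACSS20], we project to $k=o(\log n)$ dimensions and partition the edges into bicliques with comparable weights. Our bicliques are pairs of cells of a fixed grid, so a move only changes which cells contain a point.

**Sampling.** We split both sides of a biclique by one random bit per vertex, keep the edges whose ends agree, and double their weights. This preserves every weight in expectation. Each piece decides from its own size when to stop splitting. A new vertex therefore disturbs only the small piece that it lands in.

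**Concentration.** The sampled edges are dependent, but a bound on weighted degrees shows that the entire sample is dominated by $n^{o(1)}L_G$. By the matrix Chernoff bound, an average of $\epsilon^{-2}n^{o(1)}$ independent samples is a sparsifier.

### 3.3 The Role of Growth

Consider the star between one point $a$ and a distant cluster $B$. If the kernel is non-increasing, the edges inside $B$ are heavy, and a few edges at $a$ can stand in for the star. If the kernel grows quickly, the star carries much of the degree of every vertex in $B$, and moving $a$ changes all these degrees.

The argument of [CDJ+22] misses this case. The hypothesis of their resampling lemma fails for a star, and their update procedure then rewrites the whole biclique at a cost that is not counted.

## 4 Conclusion

A fixed grid and fixed random strings suffice to maintain a kernel graph sparsifier. The growth of the kernel determines the number of edge changes up to a factor $n^{o(1)}$. Our analysis relies on the updates being independent of the seed, and we leave adaptive updates open.

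# Appendix

**Roadmap.** Section A discusses earlier work. Section B states the tail bounds. Section C proves the upper bound, and Section D the lower bound.

## A Related Work

**Kernel Graph Sparsifiers.** The closest works are [ACSS20] and [CDJ+22]. The plan of projecting, partitioning into bicliques and sampling is from [ACSS20]. Quanrud [Qua21] gives a static nearly linear time algorithm for smooth kernels. Laenen, Macgregor and Sun [LMS25] handle point insertions, with the weaker guarantee that cluster structure is preserved.

**Dynamic Sparsifiers.** Under edge updates, polylogarithmic amortized time is known against oblivious adversaries [ADK+16] and adaptive ones [PYZ26].

**Techniques.** Our partner cells are a variant of the interaction lists of the fast multipole method [GR87], and they play the role of a well separated pair decomposition [CK95]. Splitting a full bucket on the next hash bit is extendible hashing [FNPS79]. Scaling by $2^{\text{depth}}$ is the estimator in Wegman's adaptive sampling [Fla90]. Sparsifying a biclique by a sum of independent structured samples, there random matchings, appears in [CGP+18]. Refiling points in cyclic order is the usual device of incremental rebuilding.

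## B Preliminary

**Lemma B.1 (Chernoff bound, Theorem 4.4 in [MU05]).** If $X$ is binomial and $x\ge6\,\mathbb E X$, then $\Pr[X\ge x]\le2^{-x}$.

**Lemma B.2 (Matrix Chernoff bound, [Tro12]).** Let $X_j$ be finitely many independent random positive semidefinite $n\times n$ matrices, and let $M=\sum_j\mathbb EX_j$. Suppose that always $X_j\preceq\gamma M$. Then for $\delta\in(0,1)$,
$$\Pr\Big[(1-\delta)M\preceq\sum_jX_j\preceq(1+\delta)M\Big]\ge1-2n\,e^{-\delta^2/(3\gamma)}.$$

This is Theorem 1.1 of [Tro12], applied to $M^{\dagger/2}X_jM^{\dagger/2}$ on the range of $M$.

**Lemma B.3 (Projection, cf. [DG03]).** Let $D>1$, and let $\Pi\in\mathbb R^{k\times d}$ have independent Gaussian entries of mean $0$ and variance $D/k$. For each fixed $v\neq0$, with probability at least $1-2(e/D)^{k/2}$,
$$\|v\|_2\le\|\Pi v\|_2\le D\|v\|_2.$$

*Proof.* The ratio $\|\Pi v\|_2^2/\|v\|_2^2$ is distributed as $D\chi^2_k/k$. The standard chi-square bound says that $\Pr[\chi_k^2\le\theta k]$ for $\theta<1$, and $\Pr[\chi_k^2\ge\theta k]$ for $\theta>1$, are at most $(\theta e^{1-\theta})^{k/2}$. For both $\theta=1/D$ and $\theta=D$ we have $\theta e^{1-\theta}\le e/D$. ∎

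## C Fully Dynamic Spectral Sparsifier by Random Splitting

### C.1 Definitions

The goal of this section is the following theorem.

**Theorem C.1 (Formal version of Theorem 2.1).** Let $\mathsf K$ be $(C,L)$-Lipschitz with growth $\kappa$. Let $n\ge4$, $\epsilon\in(0,0.1)$ and $1\le k\le\log n$, and let $c\ge1$ be a constant. For some
$$U=\epsilon^{-2}\,2^{O(k)}\,n^{O(L/k)}\log\alpha,$$
there is a data structure representing a graph $H$ with at most $nU$ edges. After any fixed sequence of updates, of any length, $H$ is an $\epsilon$-spectral sparsifier of $G$ with probability at least $1-n^{-c}$. The following bounds hold for every outcome of the randomness.

- **Part 1.** Initialize takes time $O(ndk)+nU$ and outputs $H$.
- **Part 2.** Update takes time $O(dk)+U$. The edges of $H$ at any vertex can be listed in time $U$ plus $O(1)$ per edge.
- **Part 3.** An update causes at most $\kappa U$ edge changes. They can be listed, and applied to an explicit copy of $H$, in additional time $\kappa U$.

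For $L=o(k)$ and $k=o(\log n)$ we have $U=\epsilon^{-2}n^{o(1)}\log\alpha$. Apart from $\kappa$, these are the bounds of Theorem E.3 in [CDJ+22]. We read their initialization time in the form derived in their Lemma E.5. Their size bound $n^{1+o(1)}$ leaves the factor $\epsilon^{-2}\log\alpha$ implicit.

We use the parameters
$$m=\lceil\log n\rceil,\qquad s=\lceil(c+6)\log n\rceil,\qquad D=e\cdot4^{s/k},\qquad W=(6D)^L,$$
$$T=\lceil96\,\epsilon^{-2}s^2\,2^{8k}W\rceil,\qquad\beta=6\alpha^2D,\qquad\Lambda=\lceil2\log\beta\rceil+1.$$
Since $n^{1/k}\ge2$, we have $W=n^{O(L/k)}$. Since $2^kn^{1/k}\ge2^{2\sqrt{\log n}}\ge\log n$, powers of $\log n$ are absorbed in $U$. So we may take $U=T\Lambda\,2^{O(k)}s^{O(1)}$.

If $T>n$, then $H=G$ satisfies the theorem. We therefore assume $T\le n$, which implies $\epsilon\ge n^{-1/2}$.

### C.2 Partner Cells

**Definition C.2.** A *cell of level* $\ell\in\mathbb Z$ is a cube $\frac{2^\ell}{\sqrt k}(z+[0,1)^k)$ with $z\in\mathbb Z^k$. It has diameter $2^\ell$ and lies in a unique *parent* cell of level $\ell+1$. Two cells of level $\ell$ are *near* if their distance is at most $2^\ell$. They are *partners* if they are not near but their parents are near.

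**Lemma C.3.**

- **Part 1.** Any two distinct points of $\mathbb R^k$ lie in partner cells at exactly one level.
- **Part 2.** Partners of level $\ell$ are at distance more than $2^\ell$, and their union has diameter at most $6\cdot2^\ell$.
- **Part 3.** A cell has at most $2^{8k}$ partners, and they can be listed in time $2^{O(k)}$.

*Proof.* The cells of two distinct points are near at all sufficiently high levels and not near at all sufficiently low ones. Near cells have near parents. This gives Part 1.

For Part 2, partners are not near, while their parents have diameter $2^{\ell+1}$ and distance at most $2^{\ell+1}$.

By Part 2, the integer vectors of two partners satisfy $\|z-z'\|_1\le\sqrt k\,\|z-z'\|_2\le6k$. There are at most $2^k\binom{7k}{k}\le2^{8k}$ such differences, and we can test each one. This gives Part 3. ∎

### C.3 Splitting a Biclique

Let $A,B\subseteq[n]$ be disjoint, and let each index $i$ carry a string $\sigma_i\in\{0,1\}^m$. For a set $S$ and a string $\tau$ of length at most $m$, let $S_\tau$ be the set of $i\in S$ such that $\tau$ is a prefix of $\sigma_i$.

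**Definition C.4.** A string $\tau$ is *light* if
$$\min\{|A_\tau|,|B_\tau|\}\le s\quad\text{and}\quad\max\{|A_\tau|,|B_\tau|\}\le\kappa s.$$
A *leaf* is a light string with no light proper prefix. The graph $\mathrm{Split}(A,B)$ contains, for every leaf $\tau$, all edges $ab$ with $a\in A_\tau$ and $b\in B_\tau$, with weights $2^{|\tau|}w_{ab}$.

**Lemma C.5 (Cost).** For every choice of strings:

- **Part 1.** $\mathrm{Split}(A,B)$ has at most $s(|A|+|B|)$ edges and can be built in time $O(s(|A|+|B|))$.
- **Part 2.** Adding or removing one index causes $O(\kappa s^2)$ edge changes. They can be listed in time $O(\kappa s^2)$, after $O(m)$ lookups of sets $A_\tau,B_\tau$ and their sizes.

*Proof.* **Proof of Part 1.** Start from the empty string and partition by the next bit until the string is light or has length $m$. Each index is handled at most $m+1\le s$ times and belongs to at most one leaf. A leaf contributes $|A_\tau||B_\tau|\le s(|A_\tau|+|B_\tau|)$ edges.

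**Proof of Part 2.** By symmetry, it suffices to compare $(A,B)$ with $(A\cup\{i\},B)$. The sets differ only at prefixes of $\sigma_i$, and adding $i$ cannot make a string light. So if no prefix of $\sigma_i$ is light for $(A,B)$, the two graphs agree.

Otherwise let $\tau$ be the shortest such prefix. The graphs differ only in leaves that begin with $\tau$. Run the recursion of Part 1 from $\tau$, with and without $i$. Since $\tau$ is light, each run involves at most $2\kappa s+1$ indices. ∎

Call the strings *balanced* for $(A,B)$ if
$$|S_\tau|\le s\cdot\max\{1,\,2^{-|\tau|}|S|\}\qquad\text{for }S\in\{A,B\}\text{ and all }\tau.$$

**Lemma C.6 (One sample).** Let $A,B$ be nonempty, and let the strings be uniform and independent. Let $Y$ be the Laplacian of $\mathrm{Split}(A,B)$ if the strings are balanced, and let $Y=0$ otherwise.

- **Part 1.** The strings are balanced with probability at least $1-8n2^{-s}$.
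- **Part 2.** $(1-16n^22^{-s})\,L_{G[A,B]}\preceq\mathbb EY\preceq L_{G[A,B]}$.
- **Part 3.** Let $\bar w$ be the largest weight in $G[A,B]$. Suppose that all weights in $G[A,B]$ are at least $\bar w/W$, and all weights in $G[A]$ and $G[B]$ are at least $\bar w/(\kappa W)$. Then always $Y\preceq4sW\,L_{G[A\cup B]}$.

*Proof.* Assume $|A|\le|B|$ and put $\mu=\max\{|A|,|B|/\kappa\}$, so that $1\le|A|\le\mu\le|B|\le2^m$.

Suppose the strings are balanced. If $2^{|\tau|}\ge\mu$, then $|A_\tau|\le s$ and $|B_\tau|\le\kappa s$, so $\tau$ is light. Hence
$$\text{every }\sigma_i\text{ has a leaf as a prefix, and every leaf has }2^{|\tau|}<2\mu.\tag{1}$$

**Proof of Part 1.** The size $|S_\tau|$ is binomial with mean $2^{-|\tau|}|S|$, and $s\ge6$. By Lemma B.1, each condition fails with probability at most $2^{-s}$. There are two sets $S$ and fewer than $4n$ strings $\tau$.

**Proof of Part 2.** Fix $a\in A$ and $b\in B$, and reveal all strings one position at a time. Let $Z_h=2^h$ if $\sigma_a$ and $\sigma_b$ agree in their first $h$ bits, and $Z_h=0$ otherwise. This is a martingale with $Z_0=1$.

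Let $\eta$ be the length of the shortest light prefix of $\sigma_a$, or $m$ if there is none. This is a bounded stopping time, so $\mathbb EZ_\eta=1$.

When the strings are balanced, (1) shows that $ab$ has weight $Z_\eta w_{ab}$ in $\mathrm{Split}(A,B)$. Since $0\le Z_\eta\le2n$, unbalanced outcomes contribute at most $2n\cdot8n2^{-s}$ to $\mathbb EZ_\eta$. So the weight of $ab$ in $\mathbb EY$ lies between $(1-16n^22^{-s})w_{ab}$ and $w_{ab}$. Sum over all edges.

**Proof of Part 3.** We may assume the strings are balanced. For a leaf $\tau$, the weighted degrees of $a\in A_\tau$ and $b\in B_\tau$ satisfy, by (1),
$$\deg(a)\le\bar w\,2^{|\tau|}|B_\tau|\le s\bar w\max\{2^{|\tau|},|B|\}\le2s\bar w|B|,$$
$$\deg(b)\le\bar w\,2^{|\tau|}|A_\tau|\le s\bar w\max\{2^{|\tau|},|A|\}\le2s\bar w\mu.$$
Let $u\in\mathbb R^n$. Adding a constant to $u$ changes no Laplacian form, so assume $\sum_{b\in B}u_b=0$. From $(u_a-u_b)^2\le2u_a^2+2u_b^2$ we get
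$$u^\top Yu\le4s\bar w\Big(|B|\sum_{a\in A}u_a^2+\mu\sum_{b\in B}u_b^2\Big).$$
On the other hand,
$$
\begin{aligned}
u^\top L_{G[A\cup B]}u&\ge\frac{\bar w}W\Big(\sum_{a\in A,\,b\in B}(u_a-u_b)^2+\frac1\kappa\sum_{\{b,b'\}\subseteq B}(u_b-u_{b'})^2\Big)\\
&=\frac{\bar w}W\Big(|B|\sum_{a\in A}u_a^2+\Big(|A|+\frac{|B|}\kappa\Big)\sum_{b\in B}u_b^2\Big),
\end{aligned}
$$
where the first step uses the weight bounds and the second expands the squares using $\sum_bu_b=0$. Since $\mu\le|A|+|B|/\kappa$, the claim follows. ∎

### C.4 The Data Structure

**Members.** Besides the points, we store:

- The matrix $\Pi$ of Lemma B.3.
- Independent uniform strings $\sigma_i^{t,\ell}\in\{0,1\}^m$, one for each $i\in[n]$, $t\in[T]$ and residue $\ell$ modulo $\Lambda$.
- A table of *buckets* $(t,Q,\tau)$, where $t\in[T]$, $Q$ is a cell and $\tau$ is a string. A bucket is a doubly linked list of indices together with its size. Only nonempty buckets are stored, and each index has pointers to its entries.

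**Procedures.**

- **File$(i)$.** Remove $i$ from all buckets, and let $\rho=\|x_1-x_2\|_2$. For each level $\ell$ with $\rho/\beta\le2^\ell\le\beta\rho$, let $Q$ be the cell of level $\ell$ containing $\Pi x_i$. Add $i$ to the bucket $(t,Q,\tau)$ for every $t\in[T]$ and every prefix $\tau$ of $\sigma_i^{t,\ell}$.
- **Initialize.** Draw $\Pi$ and the strings, which never change afterwards. File every index.
- **Update$(i,z)$.** Set $x_i\gets z$ and call File$(i)$. Then call File on the next two indices in a fixed cyclic order of $[n]$.

The two extra calls serve only to follow a drifting distance scale. Each index is filed at no more than $\Lambda$ consecutive levels.

**The graph $H$.** Take every $t\in[T]$ and every unordered pair of partner cells, say of level $\ell$. Let $A$ and $B$ be the sets of indices filed in the two cells, and form $\mathrm{Split}(A,B)$ using the strings $\sigma^{t,\ell}$. The graph $H$ is the union of all these graphs, with weights divided by $T$. The sets $A_\tau$ and $B_\tau$ are exactly the buckets.

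### C.5 Proof of Theorem C.1

**Correctness.** Fix a time. The current points do not depend on the randomness. Apply Lemma B.3 to their $\binom n2$ differences, noting that $(e/D)^{k/2}=2^{-s}$. With probability at least $1-n^22^{-s}$,
$$\|x_i-x_j\|_2\le\|\Pi x_i-\Pi x_j\|_2\le D\|x_i-x_j\|_2\qquad\text{for all }i,j.$$
Fix such a $\Pi$. The strings are still uniform and independent.

Call a pair of partner cells *occupied* if both cells contain projected points. Let $A,B$ be the index sets of these points and $\ell$ the level. By Part 2 of Lemma C.3,
$$\|x_a-x_b\|_2>2^\ell/D\quad(a\in A,\ b\in B),\qquad\|x_i-x_j\|_2\le6\cdot2^\ell\quad(i,j\in A\cup B).\tag{2}$$

*Step 1: every occupied level is fully filed.* Any index was last filed at most $\lceil n/2\rceil\le n-2$ updates ago, with some value $\rho$. At least two points have not moved since then. Their distance is within a factor $\alpha$ of $\rho$, and within a factor $\alpha$ of every current distance. So all current distances lie in $[\rho/\alpha^2,\alpha^2\rho]$.

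By (2), the level of every occupied pair therefore satisfies $\rho/\beta\le2^\ell\le\beta\rho$. Thus every index is filed at every such level, and these levels are distinct modulo $\Lambda$. It follows that $H$ is built from exactly the bicliques $G[A,B]$ of the occupied pairs. By Part 1 of Lemma C.3, these bicliques partition the edges of $G$.

*Step 2: the weights are comparable.* Consider an occupied pair, and let $\bar w$ be the largest weight in $G[A,B]$. On $[2^\ell/D,\,6\cdot2^\ell]$ the function $f$ varies by a factor of at most $(6D)^L=W$. So by (2), every edge of $G[A\cup B]$ of length at least $2^\ell/D$ has weight at least $\bar w/W$. This covers all of $G[A,B]$.

Any other edge of $G[A\cup B]$ is shorter than the edge of weight $\bar w$, so by Definition 1.3 its weight is at least $\bar w/\kappa$. Hence Part 3 of Lemma C.6 applies.

*Step 3: concentration.* For each $t\in[T]$ and each level $\ell$ with an occupied pair, let $X_{t,\ell}=\frac1T\sum Y$. The sum runs over the occupied pairs of level $\ell$, and $Y$ is the matrix of Lemma C.6 for the strings $\sigma^{t,\ell}$. By Step 1, different $X_{t,\ell}$ use different strings, so they are independent.

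Let $M=\sum_{t,\ell}\mathbb EX_{t,\ell}$. Since $16n^22^{-s}\le\epsilon/2$, Step 1 and Part 2 of Lemma C.6 give
$$(1-\epsilon/2)L_G\preceq M\preceq L_G.$$
At one level, each vertex belongs to at most $2^{8k}$ of the graphs $G[A\cup B]$, and hence so does each edge. Part 3 of Lemma C.6 gives
$$X_{t,\ell}\preceq\frac{4sW2^{8k}}{T}L_G\preceq\frac{\epsilon^2}{24s}L_G\preceq\frac{\epsilon^2}{12s}M.$$
By Lemma B.2 with $\delta=\epsilon/2$, with probability at least $1-2ne^{-s}$,
$$(1-\epsilon)L_G\preceq\sum_{t,\ell}X_{t,\ell}\preceq(1+\epsilon)L_G.$$

The middle sum equals $L_H$ if the strings are balanced for every $t$ and every occupied pair. There are at most $Tn^2\le n^3$ such combinations. By Part 1 of Lemma C.6, the total failure probability is at most
$$n^22^{-s}+2ne^{-s}+8n^42^{-s}\le10n^42^{-s}\le n^{-c}.$$

**Running time.** Keep the buckets in one balanced search tree for each $t$ and each residue of $\ell$ modulo $\Lambda$. A tree holds at most $n(m+1)$ buckets, so an access costs $O(k\log n)$. File computes $\Pi x_i$ and $\rho$, and makes $O(T\Lambda m)$ accesses. It therefore takes time $O(dk+T\Lambda mk\log n)$.

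*Part 1.* Initialize calls File $n$ times. For each $t$, an index belongs to at most $\Lambda2^{8k}$ pairs of partner cells. By Part 1 of Lemma C.5, $H$ always has at most $nT\Lambda2^{8k}s\le nU$ edges, and it can be built within the stated time.

*Part 2.* Update calls File three times. To list the edges at $i$, go through each $t$, each cell in which $i$ is filed, and each partner of that cell. Use the bucket sizes to find the shortest light prefix $\tau$ of $\sigma_i^{t,\ell}$. If there is one, output the edges from $i$ to the partner's bucket for $\tau$.

*Part 3.* An update consists of at most $6T\Lambda$ steps, each adding an index to one cell or removing it, for one value of $t$. A step affects at most $2^{8k}$ graphs $\mathrm{Split}(A,B)$. By Part 2 of Lemma C.5, each undergoes $O(\kappa s^2)$ edge changes, which we find in time $O(\kappa s^2)$ after $O(m)$ accesses. An explicit copy of $H$ kept in a search tree takes time $O(\log n)$ per change. The total is $\kappa\,T\Lambda\,2^{O(k)}s^{O(1)}\le\kappa U$. ∎

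## D Lower Bound on the Number of Edge Changes

**Theorem D.1 (Formal version of Theorem 2.2).** Let $\epsilon\in(0,0.1)$ and $n\ge12$.

- **Part 1.** Let $f(r)=r^2$, which is $(C,2)$-Lipschitz. There are $n$ points in $[0,1]$ and one update such that any $\epsilon$-spectral sparsifiers before and after it differ in at least $(n-2)/2$ edges. The aspect ratio is $n^2-1$ both before and after.
- **Part 2.** Let $f$ be any Lipschitz kernel with growth $\kappa\ge10$. There are $n$ points in $\mathbb R^{n+1}$ and $q=O(1+n/\kappa)$ updates such that any $\epsilon$-spectral sparsifiers of the first and last graphs differ in at least $n/4$ edges. Throughout, all distances lie in $I$ and the aspect ratio is at most $\alpha$.

*Proof.* Weighted degrees are the diagonal entries of the Laplacian, so a sparsifier preserves them within a factor $1\pm\epsilon$. Since $1+\epsilon<\frac32(1-\epsilon)$, a vertex whose degree in $G$ grows by a factor of at least $3/2$ must be incident to a changed edge of $H$. If $p$ vertices do so, at least $p/2$ edges change.

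**Proof of Part 1.** Place the points at $1,2,\dots,n-1$ and $n^2$, and move the point $n-1$ to $n^2-1$. The smallest distance remains $1$ and the largest remains $n^2-1$.

Each of the points $1,\dots,n-2$ has degree at most $n^4+n^3$ before the move, and at least $2(n^2-n)^2$ after it. The ratio of these bounds is $2(n-1)^2/(n^2+n)$, which is at least $3/2$ for $n\ge12$. Dividing all coordinates by $n^2$ puts the points in $[0,1]$ and scales all weights equally.

**Proof of Part 2.** Choose $r\le r'\le\alpha r$ in $I$ with $g:=f(r')/f(r)\ge\kappa/2\ge5$. Start from $x_i=(r/\sqrt2)\,e_i$, where $e_i$ is the $i$-th unit vector. All distances equal $r$, and all degrees equal $(n-1)f(r)$.

Let $q=\lceil(n-1)/(g-1)\rceil\le n/2$. Translate $q$ of the points, one at a time, by $\sqrt{r'^2-r^2}\;e_{n+1}$. A moved point and an unmoved point are at distance $r'$, and all other distances remain $r$. Each of the at least $n/2$ unmoved points ends with degree
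$$\big(n-1+q(g-1)\big)f(r)\ge2(n-1)f(r).$$
So at least $n/4$ edges change in $q$ updates, an average of $\Omega(\min\{\kappa,n\})$ per update. ∎
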